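\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Exact Separation Rates for the Recurrence-Rate Independence Test with Unimodal Scores and Regular Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independence test of Kalemkerian and Fern\'andez transforms the marginals and then integrates a squared difference of recurrence rates against a weight. This article determines how much can be gained by choosing the transformation and the weight, both of which may depend on the sample size $n$. The variables are real with known continuous marginals, the transformed marginals are unimodal, and the weight is regular, meaning that extreme radii contribute negligibly to the null mean of the statistic. Against $\beta$-H\"older copula densities, the best $L^2$ separation rate is $n^{-\beta/(2\beta+1)}$ for $\beta\le3/2$, $(n^3\log n)^{-1/8}$ for $3/2<\beta\le6$, and $n^{-\beta/(2\beta+4)}$ for $\beta>6$. Within this class, the test can therefore be made minimax optimal if and only if $\beta\le3/2$. For symmetric unimodal scores, $(n^3\log n)^{-1/8}$ is the best rate even against the one-parameter Farlie--Gumbel--Morgenstern family. For normal scores, the best rate against that family is $n^{-1/4}$.
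\end{abstract}

\section{Introduction}

Suppose that $n$ independent copies of a pair of real random variables are observed, and that we want to decide whether the two variables are independent. Tests that are consistent against all alternatives have long been available, for example that of Blum et al.\ \cite{BKR}. They can be compared through their separation rate, which is the order of the smallest departure from independence that they detect uniformly over a smoothness class. This point of view goes back to Ingster \cite{Ingster}. For bivariate densities of smoothness $\beta$, the minimax rate in $L^2$ is $n^{-\beta/(2\beta+1)}$. Berrett et al.\ \cite{BKS} attain it by a basis expansion, and Kim et al.\ \cite{KBW} by binning. Tests with a fixed kernel can be suboptimal \cite{BLY}, but Li and Yuan \cite{LY} and Albert et al.\ \cite{ALMM} show that Gaussian kernel tests become optimal once the bandwidth is tuned.

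Kalemkerian and Fern\'andez \cite{KF} take a different route, motivated by recurrence plots. They compare the proportion of pairs that are $r$-close in the first variable and $s$-close in the second with the product of the two separate proportions. The squared difference is integrated against a weight $G(dr,ds)$. For real variables they recommend transforming to normal marginals first. They obtain the null limit, consistency when the distances are dependent, and results under contiguous alternatives. In their Subsection 3.3 they ask for an optimality theory for the choice of $G$. The sequel \cite{KF2} compares variants by simulation. We are not aware of an earlier answer to their question.

The purpose of this article is to answer it for real variables with known continuous marginals. We optimize over all transformations to unimodal marginals and all regular weights, in the sense of Section 2. This class contains normal, uniform, exponential and Cauchy scores with every fixed nontrivial weight, and it allows scores and weights that change with $n$. Against $\beta$-H\"older copula densities, the best separation rate in the class is
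\begin{equation}\label{rho}
\rho_n(\beta)=\begin{cases}
n^{-\beta/(2\beta+1)}, & 0<\beta\le 3/2,\\
(n^3\log n)^{-1/8}, & 3/2<\beta\le 6,\\
n^{-\beta/(2\beta+4)}, & \beta>6.
\end{cases}
\end{equation}
In contrast with kernel tests, tuning within this class falls short of the minimax rate as soon as $\beta>3/2$. In the middle range, an optimal weight is spread along the hyperbola $rs\asymp n^{-1/2}$, and no regular weight with a bounded number of atoms is optimal.

The cause is that, under a unimodal law, the mass of a ball cannot be nearly independent of its centre. This puts a linear noise term into the statistic. For uniform data it is an edge effect, of a kind familiar in spatial statistics \cite{Stein}. The closest power calculations that we know are those of Ebner et al.\ \cite{ENS}, for tests of uniformity based on close pairs, and of Bhattacharya \cite{Bha}, who obtains detection thresholds of nearest neighbour two-sample tests from a competition between linear and quadratic terms. Those works study given statistics, whereas our lower bound has to hold over a whole class of marginals and weights.

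Section 2 gives the definitions, the results under $H_0$ and the lower bound. Section 3 gives scores and weights that attain the bound, and treats symmetric scores. Section 4 contains the conclusions, and Section 5 the proofs.

\section{Test approach and theoretical results}

After applying the marginal distribution functions, we have i.i.d.\ points $Z_i=(U_i,V_i)$ of $[0,1]^2$ with uniform marginals. We write $\PP_k$ and $\E_k$ when their density is $1+k$, so that $H_0$ is $k=0$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure.

Given $\beta,L>0$, let $\K(\beta,L)$ be the set of functions $k\ge-1$ that integrate to zero in each variable and have $\beta$-H\"older norm at most $L$. That is, the derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

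A \emph{design} consists of two continuous distribution functions $F_1,F_2$ and a finite measure $G$ on $(0,\infty)^2$. They are nonrandom and may depend on $n$. The scores are $X_i=F_1^{-1}(U_i)$ and $Y_i=F_2^{-1}(V_i)$. They are \emph{unimodal} if each $F_j$ has a density that is nondecreasing to the left of some point and nonincreasing to its right. Taking for $F_1,F_2$ the original marginals gives the test on untransformed data. Put
\[
A_r(u,u')=\mathbf 1_{\{|F_1^{-1}(u)-F_1^{-1}(u')|<r\}},\qquad
B_s(v,v')=\mathbf 1_{\{|F_2^{-1}(v)-F_2^{-1}(v')|<s\}},
\]
and $\U(g)=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j)$. The three recurrence rates are $\U(A_r)$, $\U(B_s)$ and $\U(A_rB_s)$. With $t=(r,s)$ and $\|\cdot\|_G$ the norm of $L^2(G)$, the statistic of \cite{KF} is
\[
T_n=n\|D_n\|_G^2,\qquad D_n(t)=\U(A_rB_s)-\U(A_r)\U(B_s).
\]
Fix $\alpha\in(0,1)$. The test rejects when $T_n>c_n$, where $c_n$ is the $(1-\alpha)$-quantile of $T_n$ under $\PP_0$. Multiplying $G$ by a constant does not change the test.

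Let $p=p(r)=\iint A_r$ and $q=q(s)=\iint B_s$. The set of \emph{extreme radii} is
\[
\D_n=\{t:\ n^2pq(1-p)^5(1-q)^5<(\log n)^{100}\}.
\]
At such radii, very few pairs are jointly recurrent, or nearly all pairs are recurrent in one variable. A sequence of designs, or its weight, is \emph{regular} if, for all large $n$,
\begin{equation}\label{regular}
\E_0T_n>0\quad\text{and}\quad n\int_{\D_n}\E_0D_n(t)^2\,dG(t)\le\frac{\E_0T_n}{(\log n)^3}.
\end{equation}
The exponents in this definition have not been optimized.

\begin{remark}\label{fixed}
A design with unimodal scores that does not depend on $n$ is regular whenever $G\{p<1,\ q<1\}>0$. This includes normal scores with the fixed Gaussian weights used in \cite{KF}.
\end{remark}

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend at most on $\beta,L,\alpha$, and on the fixed parameters of a design when a particular one is being studied.

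\subsection{Reduction to a $U$-process and results under $H_0$}

Define $\pi_X=\min(p,1-p)$, $\pi_Y=\min(q,1-q)$, $\pi_t=\pi_X\pi_Y$ and
\[
a_r(u)=\int_0^1A_r(u,u')\,du'-p,\qquad b_s(v)=\int_0^1B_s(v,v')\,dv'-q,\qquad f_t=a_r\otimes b_s.
\]
Note that $\|a_r\|^2\le\pi_X$ and $\|b_s\|^2\le\pi_Y$. Let $h_t=(A_r-p)(B_s-q)$, let $H_t$ be the integral operator with kernel $h_t$, and let $S(t)$ denote $\U(h_t)$ computed from a null sample.

Hoeffding's formula \cite{Hoeffding} states that, for symmetric kernels $g,g'$ with conditional means $g_1,g_1'$ given one argument,
\begin{equation}\label{hoeff}
\Cov(\U(g),\U(g'))=\frac{4(n-2)\Cov(g_1,g_1')+2\Cov(g,g')}{n(n-1)}.
\end{equation}
Thus $S$ is centred, with covariance
\begin{equation}\label{Sigma}
\Sigma(t,t')=\frac{4(n-2)}{n(n-1)}\langle f_t,f_{t'}\rangle+\frac{2}{n(n-1)}\Cov(A_r,A_{r'})\Cov(B_s,B_{s'}).
\end{equation}
We put
\[
\sigma_t^2=\Sigma(t,t)\asymp\frac{\|f_t\|^2}{n}+\frac{\pi_t}{n^2},\qquad
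\Lambda=\int\sigma_t^2\,dG,\qquad \Delta=\Big(\iint\Sigma^2\,dG\,dG\Big)^{1/2}.
\]
Then $\sigma_t^2\le C\pi_t/n$ and $\Delta\le\Lambda$. Under an alternative, the mean of $\U(h_t)$ is
\begin{equation}\label{mean}
m(t)=2\langle k,f_t\rangle+\langle k,H_tk\rangle.
\end{equation}
Because $k$ integrates to zero in each variable, $H_tk$ does not change if $A_r-p$ is replaced by $A_r$ or by $A_r-1$, and likewise for $B_s-q$. With $\kappa=\|k\|_\infty$, it follows that
\begin{equation}\label{Hk}
|\langle k,H_tk\rangle|\le\kappa^2\pi_t,\qquad
\|H_tk\|^2\le\kappa^2(\pi_X^2+\|a_r\|^2)(\pi_Y^2+\|b_s\|^2).
\end{equation}

The first lemma reduces $D_n$ to the null process $S$.

\begin{lem}\label{coupling}
For any design and $\kappa\le L$, a sample from $\PP_k$ can be coupled with a null sample so that the process $D_n$ of the former satisfies $D_n=S+m+R$, where
\[
\E R(t)^2\le C(\kappa+n^{-1})\sigma_t^2+Cn^{-1}\|H_tk\|^2\quad\text{for all }t.
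\]
In particular, $\E_0D_n(t)^2=\sigma_t^2(1+O(n^{-1/2}))$ uniformly in $t$.
\end{lem}

The next lemma contains everything that we need about unimodality. Let $x_0$ be a mode of $F_1$, let $d(u)$ be the distance from $u$ to $\{0,F_1(x_0),1\}$, and let $M_X=\max_x\{F_1(x+r)-F_1(x-r)\}$. Define $M_Y$ in the same way. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each dyadic interval of length $2^{-14}$.

\begin{lem}\label{geometry}
For unimodal scores and every $r>0$, the following statements hold, as do their analogues for $b_s$.
\begin{itemize}
\item[(a)] If $p<1$, there is an interval of length $\pi_X/20$, contained in $[0,2\pi_X]\cup[1-2\pi_X,1]$, on which $a_r$ has constant sign and $|a_r|\ge\pi_X/20$. Hence $\|a_r\|^2\ge c\pi_X^3$.
\item[(b)] $\|a_r\|^2\ge cM_X^3(1-p)^2$.
\item[(c)] $d(u)a_r(u)^2\le C\|a_r\|^2$ for all $u\in(0,1)$.
\item[(d)] $|a_r(u)|\le C\|\Pi a_r\|$ whenever $d(u)\ge1/8$.
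\item[(e)] The total variation of $a_r$ on any interval $I$ is at most $4\sup_I|a_r|$.
\end{itemize}
\end{lem}

From it we obtain three lower bounds for $\Delta$. The second one is the source of the rate $(n^3\log n)^{-1/8}$.

\begin{lem}\label{dimension}
Assume that the scores are unimodal. Then:
\begin{itemize}
\item[(a)] $\int\|Qf_t\|^2dG\le Cn\Delta\sqrt{\operatorname{rank}Q}$ for every orthogonal projection $Q$ of finite rank in $L^2([0,1]^2)$;
\item[(b)] $\int\pi_t^2\,dG\le C(n^3\log n)^{1/2}\Delta$;
\item[(c)] if the designs are also regular, $\Lambda\le C\Delta(\log n)^2$.
\end{itemize}
\end{lem}

The last lemma shows that $\Delta$ is the true scale of the null fluctuations.

\begin{lem}\label{gauss}
For regular designs with unimodal scores, $\|S\|_G^2=\Lambda+O_P(\Delta)$, and
\[
\sup_x\PP_0\big(\big|\|S\|_G^2-x\big|\le\tau_n\Delta\big)\to0\quad\text{whenever }\tau_n\to0.
\]
\end{lem}

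\subsection{Local alternatives}

For $\eps>0$, define the worst-case power
\[
\mathcal P_n(\eps)=\inf\{\PP_k(T_n>c_n):\ k\in\K(\beta,L),\ \|k\|\ge\eps\}.
\]

\begin{thm}\label{lower}
Fix $\beta,L>0$, let $0<\eps_n=o(\rho_n(\beta))$, and take any sequence of designs with unimodal scores.
\begin{itemize}
\item[(a)] If the sequence is regular, then $\limsup_n\mathcal P_n(\eps_n)\le\alpha$.
\item[(b)] Without regularity, the same holds when $c_n$ is replaced by $c_n+\eta\,\E_0T_n$, for any fixed $\eta>0$.
\end{itemize}
\end{thm}

For $\beta\le3/2$ this is the classical minimax lower bound, which holds for every test. The new case is $\beta>3/2$.

\begin{remark}\label{atoms}
If $3/2<\beta\le6$ and $G$ consists of a bounded number of atoms, then Theorem \ref{lower} holds for all $\eps_n=o(n^{-3/8})$.
\end{remark}

\section{Implementation of the test}

\subsection{An optimal choice of scores and weight function}

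We use one design for each range in (\ref{rho}).
\begin{itemize}
\item[I.] For $\beta\le3/2$, take uniform scores on $[0,1]$ and $G=\delta_{(r_n,r_n)}+\delta_{(2r_n,2r_n)}$, where $r_n=n^{-1/(2\beta+1)}$.
\item[II.] For $3/2<\beta\le6$, fix $0<\gamma<\min\{\frac1{20},\frac14-\frac3{8\beta}\}$. Take uniform scores on $[0,1]$ and
\[
G=\sum_{j=1}^J(\delta_{t_j}+\delta_{2t_j}),\qquad t_j=n^{-1/4}(2^j,2^{-j}),\qquad J=\lfloor\gamma\log_2n\rfloor.
\]
\item[III.] For $\beta>6$, take $F_1^{-1}(u)=F_2^{-1}(u)=e^{n^2u}$. Let $G$ be the image of the measure $(uv)^{-2}du\,dv$ on $[n^{-1/8},1]^2$ under $(u,v)\mapsto(e^{n^2u},e^{n^2v})$.
\end{itemize}
In I and II, the doubled radii prevent the two terms of (\ref{mean}) from cancelling. In III, the distance between two scores is close to the larger of them, and $T_n$ imitates the statistic of Blum et al.\ \cite{BKR}.

\begin{thm}\label{upper}
Fix $\beta,L>0$. The corresponding design above is regular and has unimodal scores, and $\mathcal P_n(\eps_n)\to1$ whenever $\eps_n\to0$ and $\eps_n/\rho_n(\beta)\to\infty$.
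\end{thm}

Theorems \ref{lower} and \ref{upper} give the following corollary.

\begin{corollary}
Among regular designs with unimodal scores, the best separation rate over $\K(\beta,L)$ is $\rho_n(\beta)$. It equals the minimax rate $n^{-\beta/(2\beta+1)}$ if and only if $\beta\le3/2$.
\end{corollary}

\begin{remark}\label{binning}
Unimodality cannot simply be dropped. The scores $u+2\lfloor Nu\rfloor$, with $N=\lceil n^{1/(2\beta+1)}\rceil$ and $G=\delta_{(1,1)}$, turn the procedure into a binned test of chi-square type, as in \cite{KBW}. This test attains the rate $n^{-\beta/(2\beta+1)}$ for every $\beta$.
\end{remark}

\subsection{Symmetric scores and normal scores}

With symmetric scores, the loss occurs even in a one-parameter model. The Farlie--Gumbel--Morgenstern family is given by $k_\theta(u,v)=\theta(2u-1)(2v-1)$, $0<\theta\le1$. The correlation of $U_1$ and $V_1$ is $\theta/3$, so a correlation test detects it at the rate $n^{-1/2}$.

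\begin{thm}\label{fgm}
Let $\theta_n\to0$ and consider the power $\PP_{k_{\theta_n}}(T_n>c_n)$.
\begin{itemize}
\item[(a)] For regular designs with symmetric unimodal scores, the power is at most $\alpha+o(1)$ if $\theta_n(n^3\log n)^{1/8}\to0$. For Design II, it tends to $1$ if $\theta_n(n^3\log n)^{1/8}\to\infty$.
\item[(b)] For regular designs with standard normal scores, the power is at most $\alpha+o(1)$ if $\theta_nn^{1/4}\to0$. For a suitable fixed weight, it tends to $1$ if $\theta_nn^{1/4}\to\infty$.
\end{itemize}
\end{thm}

\section{Conclusions}

For unimodal scores and regular weights, we have found the best separation rate of the recurrence-rate test at every H\"older smoothness. The test is minimax optimal for rough alternatives, but its best rate does not improve between $\beta=3/2$ and $\beta=6$. In that range, the idea in \cite{KF} of combining many radii is needed to reach the best rate. Against the Farlie--Gumbel--Morgenstern family, uniform scores improve on normal scores by a power of $n$.

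The results concern real variables, known marginals and nonrandom weights. We have not treated empirical ranks, permutation critical values or random vectors. For weights that are not regular, we have proved only the weaker statement of Theorem \ref{lower}(b).

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{coupling}]
We have $D_n=\U(h_t)-\xi\zeta$, where $\xi=\U(A_r-p)$ and $\zeta=\U(B_s-q)$.

Let $(Z_i,Z_i^*)$ be i.i.d.\ maximal couplings of the densities $1$ and $1+k$. On the event $\{Z_i\ne Z_i^*\}$, the two points have sub-densities $k^-$ and $k^+$, both bounded by $\kappa$. The difference between the two versions of $\U(h_t)$ is a $U$-statistic with kernel $g=h_t(Z_1^*,Z_2^*)-h_t(Z_1,Z_2)$ and mean $m(t)$. Since $g$ vanishes unless $Z_1\ne Z_1^*$ or $Z_2\ne Z_2^*$,
\[
\E g^2\le C\kappa\,\E_0h_t^2\le C\kappa\pi_t.
\]
The conditional mean of $g$ given $(Z_1,Z_1^*)$ is $f_t(Z_1^*)-f_t(Z_1)+H_tk(Z_1^*)$. Its second moment is at most $C\kappa\|f_t\|^2+C\|H_tk\|^2$. By (\ref{hoeff}), the variance of the difference is at most $C\kappa\sigma_t^2+C\|H_tk\|^2/n$.

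It remains to bound $\E_k\xi^2\zeta^2$. Write the Hoeffding decompositions $\xi=\sum_I\xi_I$ and $\zeta=\sum_I\zeta_I$, over index sets of size one or two. By symmetry and orthogonality, $\E\xi_I^2\le Cn^{-|I|}\E\xi^2$, and likewise for $\zeta$.

Consider a term $\E_k\xi_{I_1}\xi_{I_2}\zeta_{I_3}\zeta_{I_4}$ with $\sum|I_j|=l$. The marginals are uniform, so the term vanishes if some index belongs to only one of the four sets. This leaves $O(n^{l/2})$ terms, each involving at most four observations. By Cauchy--Schwarz, each is at most
\[
(1+L)^4\,\E_0|\xi_{I_1}\xi_{I_2}|\;\E_0|\zeta_{I_3}\zeta_{I_4}|\le Cn^{-l/2}\,\E\xi^2\,\E\zeta^2
\]
in absolute value. Therefore
\[
\E_k\xi^2\zeta^2\le C\Big(\frac{\|a_r\|^2}n+\frac{\pi_X}{n^2}\Big)\Big(\frac{\|b_s\|^2}n+\frac{\pi_Y}{n^2}\Big)\le\frac{C\sigma_t^2}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{geometry}]
Write $F=F_1$, $a=a_r$ and $M=M_X$, and note that $0<p\le M$. If $p=1$ then $a=0$, so assume $p<1$.

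Let $\mu(y)=F(y+r)-F(y)$. Its derivative is nonnegative for $y<x_0-r$, nonpositive for $y>x_0$, and nonincreasing in between. Thus $\mu$ is unimodal, that is, first nondecreasing and then nonincreasing. The same argument applies to
\[
a(F(x))+p=F(x+r)-F(x-r)=\mu(x-r)+\mu(x).
\]
This function is unimodal, nondecreasing for $x\le x_0-r$, and nonincreasing for $x\ge x_0+r$. So $a$ is continuous and unimodal on $(0,1)$, which proves (e).

(a) Put $\eps=\pi_X/20$ and consider the intervals $(0,\eps)$, $(p-3\eps,p-2\eps)$ and $(1-\eps,1)$. If (a) fails, they contain points $F(x_1)$, $F(x_2)$ and $F(x_3)$, respectively, at which $|a|\le\eps$.

The first point gives $F(x_1+r)\ge p-\eps$. Hence $\mu(x_1)\ge18\eps$ and $x_1<x_2<x_1+r$. The second point then gives
\[
F(x_2+r)\le p+\eps+F(x_2-r)\le p+2\eps.
\]
So $\mu(x_2)\le5\eps$ and $x_3>x_2+r$. Since $\mu$ is unimodal and $\mu(x_2)<\mu(x_1)$, we have $\mu\le5\eps$ on $[x_2,\infty)$. Consequently $p-\eps\le\mu(x_3-r)+\mu(x_3)\le10\eps$, which contradicts $p\ge20\eps$.

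(b) Some interval of length $r$ has $F$-mass at least $M/2$, and it lies in the closed ball of radius $r$ about each of its points. Therefore
\begin{equation}\label{clique}
M\ge4p\quad\Longrightarrow\quad a\ge M/4\ \text{ on an interval of length }M/2.
\end{equation}
We claim that
\begin{equation}\label{large}
M>1/16\quad\Longrightarrow\quad\|\Pi a\|\ge c(1-p).
\end{equation}
For $p<1/64$ this follows from (\ref{clique}), and for $1/64\le p\le255/256$ it follows from (a). If $1-p<1/256$, then $F^{-1}(15/16)-F^{-1}(1/16)<r$, because otherwise $1-p\ge2/256$. So every pair with $A_r=0$ has a member in $E=[0,\frac1{16}]\cup[\frac{15}{16},1]$. This gives $\int_E(1-p-a)\ge(1-p)/2$. Hence $-\int_Ea\ge3(1-p)/8$, and (\ref{large}) follows.

Now (b) follows from (\ref{large}) if $M>1/16$, from (\ref{clique}) if $M\ge4p$, and from (a) in the remaining case.

(c) and (d). If $a(u)\le0$, unimodality gives $a\le a(u)$ on $(0,u]$ or on $[u,1)$. If $a(u)>0$ and $d(u)\ge2M$, then $|F^{-1}(u)-x_0|>r$. In that case $a\ge a(u)$ between $u$ and the nearer of the points $F(x_0\pm r)$, which is an interval of length at least $d(u)-M$. In both cases $a$ has constant sign and $|a|\ge|a(u)|$ on an interval of length $d(u)/2$, and (c) and (d) follow.

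Suppose finally that $a(u)>0$ and $d(u)<2M$. Since $\max(M,1-p)\ge1/2$,
\[
a(u)\le\min(M,1-p)\le2M(1-p).
\]
Then (c) follows from (b). If also $d(u)\ge1/8$, then $M>1/16$ and (d) follows from (\ref{large}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{dimension}]
For a Borel set $\CC$ of radii, put $\Delta_\CC^2=\iint_{\CC\times\CC}\Sigma^2\,dG\,dG$. The two summands in (\ref{Sigma}) are positive semidefinite kernels, so their product has a nonnegative integral over $\CC\times\CC$. Thus $\Delta_\CC$ is at least the $L^2$ norm of either summand on $\CC\times\CC$.

In particular, the operator $g\mapsto\int_\CC\langle g,f_t\rangle f_t\,dG$ has Hilbert--Schmidt norm at most $Cn\Delta_\CC$. Taking its trace against $Q$ gives
\begin{equation}\label{trace}
\int_\CC\|Qf_t\|^2dG\le Cn\Delta_\CC\sqrt{\operatorname{rank}Q},
\end{equation}
which contains (a).

(b) Divide $\{\pi_t>0\}$ into cells $\CC$ according to whether $p\le1/2$, whether $q\le1/2$, and the integers $i,j\ge1$ for which $2^{-i-1}<\pi_X\le2^{-i}$ and $2^{-j-1}<\pi_Y\le2^{-j}$. Put $\pi_\CC=2^{-i-j}$. Within a cell, for $r\le r'$,
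\[
\Cov(A_r,A_{r'})=p(r)(1-p(r'))\ge2^{-i-2},
\]
and similarly for $B$. Hence $\Delta_\CC\ge cG(\CC)\pi_\CC/n^2$.

The interval in Lemma \ref{geometry}(a) contains a dyadic interval of length $2^{-i-7}$. As $t$ ranges over the cell, there are at most $2^9$ candidates for it. Let $Q$ project onto the span of the products of their indicators with the corresponding indicators for $b_s$. Then $\operatorname{rank}Q\le2^{18}$, and $\|Qf_t\|^2\ge c\pi_\CC^3$ on $\CC$. With (\ref{trace}) and $x_\CC=\sqrt n\,\pi_\CC$, we obtain
\begin{equation}\label{cell}
\Delta_\CC\ge cG(\CC)\Big(\frac{\pi_\CC^3}n+\frac{\pi_\CC}{n^2}\Big)=cG(\CC)\,\pi_\CC^2\,n^{-3/2}(x_\CC+x_\CC^{-1}).
\end{equation}
Since $\sum\Delta_\CC^2\le\Delta^2$, Cauchy--Schwarz gives
\begin{equation}\label{sumcells}
\int\pi_t^2\,dG\le Cn^{3/2}\Delta\Big(\sum_{\CC:\,G(\CC)>0}(x_\CC+x_\CC^{-1})^{-2}\Big)^{1/2}.
\end{equation}
At most $4l$ cells have $i+j=l$, and their terms decrease geometrically in $|l-\frac12\log_2n|$. So the sum is $O(\log n)$.

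(c) By (\ref{regular}) and Lemma \ref{coupling}, it suffices to bound $\int_{\D_n^c}\sigma_t^2dG$. On $\D_n^c$ we have $\pi_t\ge n^{-2}$, so only $O((\log n)^2)$ cells meet this set. By (\ref{cell}) and Cauchy--Schwarz,
\[
\int_{\D_n^c}\pi_tn^{-2}\,dG\le C\Delta\log n.
\]

On $\D_n^c$ we also have $\|a_r\|^2\ge cn^{-6}$. The set $\{d\le n^{-7}\}$ therefore contributes at most $4n^{-7}\le\|a_r\|^2/4$ to $\|a_r\|^2$. Its complement splits into $O(\log n)$ intervals $I$, not depending on $r$, with $d\ge|I|$ on $I$. Divide each $I$ into $N$ equal parts and replace $a_r$ by its average on each part. By Lemma \ref{geometry}(e) and (c), the squared $L^2$ error on $I$ is at most
\[
\frac{|I|}{N}\big(4\sup_I|a_r|\big)^2\le\frac CN\|a_r\|^2.
\]
Take for $N$ a large multiple of $\log n$. We obtain a projection of rank $O((\log n)^2)$ that retains at least half of $\|a_r\|^2$ for all $t\in\D_n^c$. Do the same for $b_s$, and apply (a) to the tensor product of the two projections. This gives $\int_{\D_n^c}\|f_t\|^2n^{-1}dG\le C\Delta(\log n)^2$.
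\end{proof}

\begin{proof}[Proof of Lemma \ref{gauss}]
Let $\Gamma$ be a centred Gaussian element of $L^2(G)$ with covariance $\Sigma$. Then $\|\Gamma\|_G^2$ has mean $\Lambda$ and variance $2\Delta^2$. Carbery and Wright \cite{CW} prove that a nonzero polynomial $P$ of degree at most two in finitely many independent normal variables satisfies $\PP(|P|\le\tau(\E P^2)^{1/2})\le C\sqrt\tau$. Truncating the eigenfunction expansion of $\Gamma$ and passing to the limit, we get
\begin{equation}\label{CWbound}
\sup_x\PP\big(\big|\|\Gamma\|_G^2-x\big|\le\tau\Delta\big)\le C\sqrt\tau.
\end{equation}
It is therefore enough to show that the Kolmogorov distance between $\|S\|_G^2$ and $\|\Gamma\|_G^2$ tends to zero. We apply Lindeberg's method to the usual martingale decomposition of a $U$-statistic (see Hall \cite{Hall}).

\emph{Reduction.} Rescale $G$ so that $\Lambda=1$, and put $\delta=(\log n)^{-3}$. By Lemma \ref{dimension}(c), $\delta=o(\Delta)$. By regularity, deleting $\D_n$ changes both squared norms by $O_P(\delta)$. From now on $G$ is restricted to $\D_n^c$.

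By (\ref{CWbound}) and Markov's inequality, it suffices to prove that $\E\Psi(S)-\E\Psi(\Gamma)\to0$ uniformly over the following functions. We take $\Psi(y)=\chi(\|y\|_G^2)$, where $\chi$ is smooth, falls from $1$ to $0$ on an interval $[x,x+\delta]$ with $x\le1/\delta$, and satisfies $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le3$. The Hessian of $\Psi$ is $2\chi'\,\mathrm{Id}+4\chi''\,y\otimes y$. The quantities $|\chi'|$, $|\chi''|\|y\|_G^2$ and the norm of the third derivative of $\Psi$ are all at most $C\delta^{-5}$.

\emph{The increments.} Write $S=\sum_j\xi_j$, where
\[
\xi_j(t)=\sigma_t\Big\{g_t(Z_j)+\sum_{i<j}w_t(Z_i,Z_j)\Big\},
\]
\[
g_t=\frac{2f_t}{n\sigma_t},\qquad w_t(z,z')=\frac{2\{h_t(z,z')-f_t(z)-f_t(z')\}}{n(n-1)\sigma_t}.
\]
The kernel $w_t$ integrates to zero in each argument, so the $\xi_j$ are martingale differences. Moreover, $n\E g_t^2+\binom n2\E w_t^2=1$.

Put $x=nM_XM_Y$ and $\nu=(1-p)(1-q)$. Lemma \ref{geometry}(b) and the weighted arithmetic--geometric mean inequality give
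\[
n^4\sigma_t^2\ge c(\nu^2x^3+\nu n^2pq)\ge c\max\{\nu n^2pq,\ x^2(\nu^5n^2pq)^{1/3}\}\ge c(1+x)^2(\log n)^{100/3}.
\]
Also $|h_t|\le1$ and $\sup_z\int|h_t(z,z')|dz'\le4M_XM_Y$. With $\eta=(\log n)^{-16}$, it follows that
\[
\|g_t\|_\infty\le\eta,\qquad\|w_t\|_\infty\le\eta,\qquad\sup_z\int|w_t(z,z')|\,dz'\le\eta/n.
\]
Hence $\sup_z\|w_t(z,\cdot)\|^2\le\eta^2/n$. By Schur's test, the operator $W_t$ with kernel $w_t$ has norm at most $\eta/n$.

Conditioning on $Z_j$, we find
\[
\E(\xi_j(t)/\sigma_t)^4\le C\big(\E g_t^4+n\E w_t^4+n^2\E\|w_t(Z_j,\cdot)\|^4\big)\le C\eta^2/n.
\]
The second moment is at most $C/n$, so the third absolute moment is at most $C\eta/n$. Since $\sigma_t^2dG$ has mass at most one, Jensen's inequality gives $\E\|\xi_j\|_G^3\le C\eta/n$.

\emph{The conditional covariances.} Let $\Sigma_j(t,t')=\E[\xi_j(t)\xi_j(t')\mid Z_1,\dots,Z_{j-1}]$, and let $\Omega$ be the kernel of $W_tW_{t'}$. Then
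\[
\frac{\Sigma_j(t,t')}{\sigma_t\sigma_{t'}}=\langle g_t,g_{t'}\rangle+\sum_{i<j}(W_tg_{t'}+W_{t'}g_t)(Z_i)+\sum_{i<j}\Omega(Z_i,Z_i)+\sum_{\substack{i,l<j\\ i\ne l}}\Omega(Z_i,Z_l).
\]
Each of the three sums has variance at most $C\eta^2/n^2$. For the first, use $\|W_tg_{t'}\|^2\le\eta^2/n^3$. For the second, use $\Omega(z,z)^2\le(\eta^2/n)\|w_{t'}(z,\cdot)\|^2$. For the third, $\Omega$ integrates to zero in each argument, so the variance is at most
\[
2n^2\|W_tW_{t'}\|_{HS}^2\le2n^2(\eta/n)^2\E w_{t'}^2.
\]
Regarding $\Sigma_j$ as an operator on $L^2(G)$, we conclude that
\[
\E|\operatorname{tr}(\Sigma_j-\E\Sigma_j)|+\E\|\Sigma_j-\E\Sigma_j\|_{HS}\le C\eta/n.
\]

\emph{Replacement.} Take independent centred Gaussian elements $\Gamma_j$ with covariances $\E\Sigma_j$, independent of the sample. Their sum has the law of $\Gamma$, and $\E\|\Gamma_j\|_G^3\le C(\E\|\xi_j\|_G^2)^{3/2}\le C\eta/n$. Put $y_j=\sum_{i<j}\xi_i+\sum_{i>j}\Gamma_i$ and expand $\Psi(y_j+\xi_j)-\Psi(y_j+\Gamma_j)$ about $y_j$. The linear terms have mean zero. The quadratic terms have mean $\frac12\E\operatorname{tr}\{\Psi''(y_j)(\Sigma_j-\E\Sigma_j)\}$. This mean and the remainders are $O(\delta^{-5}\eta/n)$. Summing over $j$ gives
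\[
|\E\Psi(S)-\E\Psi(\Gamma)|\le C\delta^{-5}\eta=C/\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $\eps=\eps_n$.

\emph{The case $\beta\le3/2$.} We recall Ingster's argument. Take a smooth function $e$ supported in $(0,1)$ with $\int e=0$ and $\|e\|=1$. Put $N=\lfloor c_1\eps^{-1/\beta}\rfloor$ and
\[
k(u,v)=\eps\sum_{i,j=0}^{N-1}\pm\,e(Nu-i)e(Nv-j),
\]
with independent fair signs. For small $c_1$ we have $k\in\K(\beta,L)$, and $\|k\|=\eps$. If $k'$ is an independent copy of $k$, the $\chi^2$ divergence of the mixture from the null is
\[
\E(1+\langle k,k'\rangle)^n-1\le\exp\{n^2\eps^4/(2N^2)\}-1\to0.
\]
So every test of level $\alpha$ has average power at most $\alpha+o(1)$.

\emph{A sufficient condition.} We may assume $\Lambda>0$, since otherwise $T_n=0$ almost surely under every $\PP_k$. Suppose that alternatives $k=k_n$ satisfy
\begin{equation}\label{criterion}
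\E\|R\|_G^2\le Cn^{-1/4}\Lambda\quad\text{and}\quad\|m\|_G^2=o(\Delta).
\end{equation}
Since $\E\langle S,m\rangle_G^2\le\Delta\|m\|_G^2$ and $\Delta\le\Lambda$, Lemma \ref{coupling} gives
\[
T_n/n=\|S+m+R\|_G^2=\|S\|_G^2+o_P(\Delta)+O_P(n^{-1/8}\Lambda).
\]
The statistic of the coupled null sample has the same expansion, with the same $S$. As $\E_0T_n\sim n\Lambda$, the two statistics differ by $o_P(\E_0T_n)$. So the power at $k_n$ with critical value $c_n+\eta\E_0T_n$ is at most $\alpha+o(1)$.

For regular designs, Lemma \ref{dimension}(c) makes both error terms $o_P(\Delta)$. By Lemma \ref{gauss}, the two statistics then lie on the same side of $c_n$ with probability tending to one. So the power at $k_n$ with critical value $c_n$ is at most $\alpha+o(1)$.

Lemma \ref{geometry}(a) gives $\pi_X^2+\|a_r\|^2\le C\sqrt{\pi_X}\,\|a_r\|$. Hence, by (\ref{Hk}),
\[
n^{-1}\|H_tk\|^2\le C\kappa^2n^{-1}\sqrt{\pi_t}\,\|f_t\|\le C\kappa^2\sqrt n\,\sigma_t^2.
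\]
So the first part of (\ref{criterion}) holds if $\kappa\le n^{-3/8}$. By (\ref{mean}), (\ref{Hk}) and Lemma \ref{dimension}(b), both parts hold if
\begin{equation}\label{criterion2}
\kappa=o\big((n^3\log n)^{-1/8}\big)\quad\text{and}\quad\int\langle k,f_t\rangle^2dG=o(\Delta).
\end{equation}

\emph{The case $\beta>3/2$.} Here $\rho_n(\beta)$ is the smaller of $(n^3\log n)^{-1/8}$ and $n^{-\beta/(2\beta+4)}$, for large $n$. Fix a smooth nonzero function $\chi$ supported in $[\frac18,\frac38]$. Put $N=c_1\eps^{-1/\beta}$ and
\[
e(u)=N^{-1}\frac{d}{du}\{\chi(u)\sin Nu\}.
\]
Let $e_1(u)=e(u)$ if $F_1(x_0)\ge1/2$, and $e_1(u)=e(1-u)$ otherwise. Then $e_1$ is supported in an interval on which $d\ge1/8$. Define $e_2$ from $F_2$ in the same way, and let $k=C_1\eps\,e_1\otimes e_2$.

We have $\int e=0$, $\|e\|\ge c$ and $\|e^{(j)}\|_\infty=O(N^j)$ for each $j$. Choosing $C_1$ large and then $c_1$ small, we get $\|k\|\ge\eps$, $k\in\K(\beta,L)$ and $\kappa\le C\eps$. Integration by parts and Lemma \ref{geometry}(e) and (d) give
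\[
|\langle e_1,a_r\rangle|\le CN^{-1}\|\Pi a_r\|,\qquad|\langle e_2,b_s\rangle|\le CN^{-1}\|\Pi b_s\|.
\]
By Lemma \ref{dimension}(a) with $Q=\Pi\otimes\Pi$,
\[
\int\langle k,f_t\rangle^2dG\le C\eps^2N^{-4}n\Delta\le Cn\eps^{2+4/\beta}\Delta=o(\Delta).
\]
Thus (\ref{criterion2}) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to consider an arbitrary sequence $k=k_n\in\K(\beta,L)$ such that $\eps=\|k\|$ satisfies $\eps/\rho_n(\beta)\to\infty$. By Markov's inequality, $c_n\le Cn\Lambda$. So Lemma \ref{coupling} shows that the power tends to one whenever
\begin{equation}\label{easy}
\Lambda+n^{-1}\int\|H_tk\|^2dG=o(\|m\|_G^2).
\end{equation}

\emph{Consequences of smoothness.} Divide $[0,1]^2$ into equal squares of side $l\asymp\eps^{1/\beta}$. On each square, let $\tilde k$ be the Taylor polynomial of $k$ of degree $\lceil\beta\rceil-1$. We can choose $l$ so that $\|k-\tilde k\|_\infty\le c_0\eps$, where $c_0$ is as small a constant as we need. We use the equivalence of norms on polynomials of bounded degree three times.

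First, extend all functions by zero. Each polynomial piece $P$ satisfies $\|P(\cdot+y)-P\|^2\le C(|y|/l)\|P\|^2$ for $|y|\le l$, and the supports of these differences have bounded overlap. Hence
\begin{equation}\label{shift}
\|k(\cdot+y)-k\|_{L^2(\mathbb R^2)}\le\eps/2\quad\text{for }|y|\le cl.
\end{equation}

Second, on each square multiply $\tilde k$ by a rescaled copy of a fixed smooth bump, with values in $[0,1]$ and supported inside the upper right quarter of the square. The resulting function $\psi$ satisfies $\langle\tilde k,\psi\rangle\ge c\|\tilde k\|^2$, $\|\psi\|\le\|\tilde k\|$ and $\|\partial_u\partial_v\psi\|\le Cl^{-2}\|\tilde k\|$. Put $K(u,v)=\int_0^u\int_0^vk$. For small $c_0$ we have $\langle K,\partial_u\partial_v\psi\rangle=\langle k,\psi\rangle\ge c\eps^2$. Therefore
\begin{equation}\label{primitive}
\|K\|_{L^2([l/2,1]^2)}\ge c\eps^{1+2/\beta}.
\end{equation}

Third, if $\beta\ge3/2$, affine Taylor approximation on squares of any side $l'\le1$ gives $\kappa+l'\|\nabla k\|_\infty\le C(\eps/l'+l'^{3/2})$. Taking $l'\asymp\eps^{2/5}$, we get
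\begin{equation}\label{interp}
\kappa\le C\eps^{3/5},\qquad\|\nabla k\|_\infty\le C\eps^{1/5}.
\end{equation}

\emph{Uniform scores.} For $r\le1/4$ we have $p=2r-r^2$ and $a_r=r^2-e_r$, where $e_r(u)=(r-u)_++(r-1+u)_+$. So Designs I and II have no atom in $\D_n$, and they are regular. For $r,s\le1/4$,
\begin{equation}\label{unif}
\sigma_t^2\asymp\frac{(rs)^3}n+\frac{rs}{n^2},\qquad\|H_tk\|\le4rs\,\eps.
\end{equation}
Suppose that $\max(r,s)=o(l)$. By (\ref{shift}),
\[
\langle k,H_tk\rangle=\int_{|y_1|<r,\,|y_2|<s}\big(\eps^2-\tfrac12\|k(\cdot+y)-k\|^2\big)dy\in[2rs\,\eps^2,\,4rs\,\eps^2].
\]
Let $k_*$ be the sum of the values of $k$ at the four corners of $[0,1]^2$, and let $\omega$ be the modulus of continuity of $k$ at distance $4\max(r,s)$. Then
\[
\langle k,f_t\rangle=\langle k,e_r\otimes e_s\rangle=\tfrac14r^2s^2k_*+O(r^2s^2\omega).
\]
Apply these two formulas at $t$ and at $2t$. The corner terms cancel in $16m(t)-m(2t)$, which is therefore at least $16rs\,\eps^2-Cr^2s^2\omega$. We have shown that
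\begin{equation}\label{signal}
\max(r,s)=o(l)\ \text{ and }\ rs\,\omega=o(\eps^2)\quad\Longrightarrow\quad m(t)^2+m(2t)^2\ge c(rs)^2\eps^4.
\end{equation}

\emph{Design I.} Since $r_n^\beta=\rho_n(\beta)=o(\eps)$, we have $r_n=o(l)$. Since $\beta\le3/2$,
\[
r_n^2\omega\le Cr_n^{2+\min(\beta,1)}\le Cr_n^{2\beta}=o(\eps^2).
\]
So (\ref{signal}) gives $\|m\|_G^2\ge cr_n^4\eps^4$. As $r_n\le n^{-1/4}$, (\ref{unif}) bounds the left side of (\ref{easy}) by $Cr_n^4(\rho_n(\beta)^4+\eps^2/n)=o(r_n^4\eps^4)$. Thus (\ref{easy}) holds.

\emph{Design II.} At each $t_j$ we have $rs=n^{-1/2}$ and $\max(r,s)\le n^{\gamma-1/4}$. The latter is $o(l)$ because $\frac14-\gamma>\frac3{8\beta}$. By (\ref{interp}), $rs\,\omega\le Cn^{\gamma-3/4}\eps^{1/5}$. This is $o(\eps^2)$ because $\eps^{9/5}\ge(n^3\log n)^{-9/40}$ and $\frac34-\gamma>\frac{28}{40}$. So (\ref{signal}) and (\ref{unif}) give
\[
\|m\|_G^2\ge cJ\eps^4/n,\qquad\Lambda\asymp Jn^{-5/2}.
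\]

For $r\le r'\le1/4$ we have $|\langle a_r,a_{r'}\rangle|\le r^2r'$ and $0\le\Cov(A_r,A_{r'})\le2r$. By (\ref{Sigma}),
\[
|\Sigma(t,t')|\le Cn^{-5/2}2^{-|i-j|}\quad\text{for }t\in\{t_i,2t_i\},\ t'\in\{t_j,2t_j\}.
\]
Hence $\Delta\le C\sqrt J\,n^{-5/2}$, and
\[
\|m\|_G^2/\Delta\ge c(n^3\log n)^{1/2}\eps^4\to\infty.
\]

Put $\lambda=\|m\|_G/\sqrt\Lambda$, so that $\lambda\ge cn^{3/4}\eps^2\ge c(\log n)^{-1/4}$. By Lemma \ref{coupling}, (\ref{interp}) and (\ref{unif}),
\[
\E\|R\|_G^2\le C\Lambda(\eps^{3/5}+n^{-1}+\sqrt n\,\eps^2)\le C\Lambda\lambda n^{-1/5}.
\]
Consequently
\[
\|R\|_G\|S+m\|_G=O_P\big(\Lambda n^{-1/10}\lambda^{1/2}(1+\lambda)\big)=o_P(\|m\|_G^2).
\]
Also $\langle S,m\rangle_G=O_P(\sqrt\Delta\,\|m\|_G)=o_P(\|m\|_G^2)$. By Lemma \ref{gauss}, under $\PP_k$,
\[
T_n/n\ge\Lambda+(1-o_P(1))\|m\|_G^2.
\]
Under $\PP_0$, Lemmas \ref{coupling}, \ref{dimension}(c) and \ref{gauss} give $T_n/n=\Lambda+O_P(\Delta)$. So $c_n/n\le\Lambda+O(\Delta)$, and the power tends to one.

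\emph{Design III.} The score density is $1/(n^2x)$ on $[1,e^{n^2}]$, which is unimodal. Let $t=(e^{n^2u},e^{n^2v})$. If $\max(U_1,U_2)<u$, then $|X_1-X_2|<r$. If $\max(U_1,U_2)\ge u+n^{-2}$ and $|U_1-U_2|\ge n^{-2}$, then $|X_1-X_2|\ge(e-1)r>r$. So $A_r$ agrees with $\mathbf 1_{\{\max(U_1,U_2)<u\}}$ outside an event of probability at most $4n^{-2}$. The same holds for $B_s$.

On the support of $G$ we therefore have $u^2\le p\le2u^2$, $v^2\le q\le2v^2$ and
\[
m(t)=\E_k(A_rB_s)-pq=\{uv+K(u,v)\}^2-(uv)^2+O(n^{-2}).
\]
Since $uv+K\ge0$, this gives $|m(t)|\ge uv|K(u,v)|-Cn^{-2}$. The total mass of $G$ is at most $n^{1/4}$, and $l\ge cn^{-1/16}\ge2n^{-1/8}$. By (\ref{primitive}),
\[
\sqrt n\,\|m\|_G\ge c\sqrt n\,\eps^{1+2/\beta}-o(1)\to\infty.
\]
On the other hand, (\ref{Hk}) gives $\sigma_t^2+\|H_tk\|^2/n\le C\pi_t/n\le C(uv)^2/n$. The left side of (\ref{easy}) is thus $O(1/n)$, and (\ref{easy}) holds.

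It remains to check regularity. On the support of $G$ we have $pq\ge n^{-1/2}$. On the part of the support in $\D_n$, it follows that $(1-p)(1-q)\le n^{-1/4}$, and so $\pi_t\le C(uv)^2n^{-1/4}$. Hence $\int_{\D_n}\sigma_t^2dG\le Cn^{-5/4}$. Lemma \ref{geometry}(a), applied for $u,v\in[\frac13,\frac12]$, gives $\Lambda\ge c/n$. By Lemma \ref{coupling}, (\ref{regular}) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fgm}]
(a) For symmetric scores, $a_r(1-u)=a_r(u)$. So $\langle k_\theta,f_t\rangle=0$ for all $t$. Since $\kappa=\theta$, the first assertion follows from (\ref{criterion2}). The second follows from Theorem \ref{upper}, because $k_\theta$ is a polynomial and $\|k_\theta\|=\theta/3$.

(b) Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $g(u)=1-\Phi^{-1}(u)^2$. With $W=(X_1-X_2)/\sqrt2$ and $\tau=r/\sqrt2$,
\[
\langle g,a_r\rangle=\tfrac12\E\big[(1-W^2)\mathbf 1_{\{|W|<\tau\}}\big]=\tau\varphi(\tau)\ge c\pi_X.
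\]
The inequality uses $p\le2\tau\varphi(0)$ for $\tau\le1$, and $1-p\le2\varphi(\tau)/\tau$ for $\tau\ge1$. In particular $\pi_X\le C\|a_r\|$, so (\ref{Hk}) gives $\|H_tk_\theta\|^2/n\le C\theta^2\sigma_t^2$. Moreover, Lemma \ref{dimension}(a) for the projection onto $g\otimes g$ gives
\[
\|m\|_G^2\le\theta^4\int\pi_t^2\,dG\le C\theta^4\int\langle g\otimes g,f_t\rangle^2dG\le Cn\theta^4\Delta.
\]
Thus (\ref{criterion}) holds when $\theta_n=o(n^{-1/4})$.

For the converse, take $G=\delta_{(r,r)}$. Then $m=\theta^2I_r^2$, where $I_r=\iint(2u-1)(2u'-1)A_r(u,u')\,du\,du'$. As $r\to0$, we have $I_r/r\to2\int(2\Phi-1)^2\varphi^2>0$. Fix $r$ with $I_r>0$. The left side of (\ref{easy}) is $O(1/n)$, so (\ref{easy}) holds when $n\theta_n^4\to\infty$.
\end{proof}

\begin{proof}[Proof of Remarks \ref{fixed}, \ref{atoms} and \ref{binning}]
For Remark \ref{fixed}, Lemma \ref{geometry}(a) shows that $n\Lambda$ is bounded below. On $\D_n$ we have $(\pi_t/4)^5\le n^{-2}(\log n)^{100}$, so $\sigma_t^2\le Cn^{-4/3}$ there. Now (\ref{regular}) follows from Lemma \ref{coupling}.

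For Remark \ref{atoms}, the sum in (\ref{sumcells}) is bounded. So the first condition in (\ref{criterion2}) can be replaced by $\kappa=o(n^{-3/8})$. Since $n^{-3/8}\le n^{-\beta/(2\beta+4)}$ for $\beta\le6$, the rest of the proof of Theorem \ref{lower} is unchanged.

For Remark \ref{binning}, two points are recurrent exactly when they lie in the same one of $N$ equal bins. Hence $f_t=0$, $\sigma_t\asymp(nN)^{-1}$ and $H_tk=N^{-2}\bar k$, where $\bar k$ is obtained by averaging $k$ on each of the $N^2$ squares. If $\eps=\|k\|$ satisfies $\eps n^{\beta/(2\beta+1)}\to\infty$, then (\ref{shift}) gives
\[
\|k-\bar k\|^2\le2\sup_{|y|\le2/N}\|k(\cdot+y)-k\|^2\le\eps^2/2.
\]
So $m=N^{-2}\|\bar k\|^2\ge\eps^2/(2N^2)$, and (\ref{easy}) holds.
\end{proof}

\end{document}
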